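# Metric Curvature Bounds and Limits of Pyramids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gigli, Suzuki and Vincini represented each of Gromov's pyramids by an extended metric measure space (emm-space). They asked what becomes of Alexandrov and CAT$(\kappa)$ curvature bounds at the level of pyramids. We answer this question and explain the answer by a general closure theorem.

Let $\mathcal C$ be a class of geodesic spaces that contains the real line and is closed under rescaling and $\ell^2$-products. We determine which metric measure spaces are concentration limits of probability measures on members of $\mathcal C$. They are those whose finite subsets embed almost isometrically in Wasserstein spaces over $\mathcal C$, and they are characterised by quadratic distance inequalities that persist under coverings of graphs. Measures on members of $\mathcal C$ are dense in the space of pyramids if $\mathcal C$ has trivial Markov type (for second moments), and nowhere dense otherwise.

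We define lower curvature bounds for pyramids intrinsically, and prove that they are stable and equivalent to the existence of an emm-representative with the same bound. In contrast, every pyramid is a limit of probability measures on rescaled symmetric spaces $GL_n(\mathbb R)/O(n)$. As applications, we show that the metric measure spaces arising as concentration limits of Euclidean measures are those supported in isometric quotients of Hilbert spaces, and that Hadamard manifolds have no dimension-free Markov type $p>1$.

## 1. Introduction

### 1.1 Background

**Pyramids and emm-spaces.** An *mm-space* is a complete separable metric space with a Borel probability measure. Gromov [Gro99] compares mm-spaces through their $1$-Lipschitz functions, which leads to the observable distance $d_{\rm conc}$ and the *concentration topology*. He compactified this topology by the space $\Pi$ of *pyramids*, so that every sequence of mm-spaces has a subsequential limit, whatever the dimensions of its terms.

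Gigli, Suzuki and Vincini [GSV26] proved that every pyramid comes from an emm-space, in which distances may be infinite. It therefore makes sense to ask which geometric properties a limit inherits. In [GSV26, §1.2] they raise the following problem, together with its analogue for Ricci curvature.

> **(Q1)** Do Alexandrov lower curvature bounds and CAT$(\kappa)$ upper curvature bounds have intrinsic formulations for pyramids, and do they pass to limits?

**The closure problem.** For Gromov–Hausdorff convergence both bounds are stable, because a finite configuration in the limit is approximated by configurations in the sequence. This argument is unavailable for concentration, where one point of the limit can correspond to a set of huge diameter. The underlying question is more general.

> **(Q2)** Given a class of metric spaces, what are the limits of probability measures on its members?

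### 1.2 Overview of the main results

A finite configuration in the limit need not appear in the approximating spaces, but we show that a finite *covering* of it does. A lower curvature bound is a condition on a tree, which has only trivial coverings, so it survives. An upper curvature bound is a condition on a cycle, which a covering can unwrap.

For classes closed under products and rescaling we prove a converse: inequalities that persist under coverings are the only restrictions on an mm-space limit. Whether any restriction remains is decided by the Markov type of the class.

### 1.3 Main results

**The closure theorem.** A *quadratic class* is a class $\mathcal C$ of geodesic metric spaces that contains $\mathbb R$ and is closed under rescaling and finite $\ell^2$-products. Examples are Euclidean spaces, Hadamard manifolds, CAT$(0)$ spaces and geodesic spaces of nonnegative curvature. An mm-space is *modelled on* $\mathcal C$ if its support embeds isometrically in a member of $\mathcal C$.

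Let $\Gamma$ be a finite simple graph. A *labelled covering* of $\Gamma$ in a metric space $M$ consists of

- a finite nonempty set $\Omega$ of sheets;
- a bijection $T_{ij}$ of $\Omega$ for each oriented edge, with $T_{ji}=T_{ij}^{-1}$;
- a map $f_i:\Omega\to M$ for each vertex.

For a path $\pi=(i_0,\dots,i_t)$ in $\Gamma$, in which vertices may repeat, put $|\pi|=t$ and
$$T_\pi=T_{i_{t-1}i_t}\circ\dots\circ T_{i_0i_1},\qquad E_\pi=\frac1{|\Omega|}\sum_{s\in\Omega}d\big(f_{i_0}(s),f_{i_t}(T_\pi s)\big)^2 .$$
A *covering inequality* has the form
$$\sum_{\pi}b_\pi E_\pi\le\sum_{e}a_eE_e,\qquad a_e,b_\pi\ge0, \tag{1.1}$$
where $e$ runs over the edges and $\pi$ over finitely many paths. The space $M$ *satisfies* it if it holds for every labelled covering of $\Gamma$ in $M$.

For example, the inequality $d_{12}^2+d_{23}^2+d_{31}^2\le3(d_{01}^2+d_{02}^2+d_{03}^2)$, which characterises nonnegative curvature [LP10], is a covering inequality on a star. The inequality $d_{13}^2+d_{24}^2\le d_{12}^2+d_{23}^2+d_{34}^2+d_{41}^2$ characterises CAT$(0)$ spaces [BN08]. It fails even in the plane once the $4$-cycle is covered by a large regular polygon.

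A finite metric space *nearly embeds* in a family of spaces if, for every $\varepsilon>0$, it maps to one of them with all distances changed by at most $\varepsilon$. Let $W_2(M)$ be the space of finitely supported probability measures on $M$ with the quadratic Wasserstein distance.

**Theorem 1.1 (Closure theorem).** *Let $\mathcal C$ be a quadratic class and $Y$ an mm-space with full support. The following are equivalent:*

- *(a) $Y$ is a concentration limit of mm-spaces modelled on $\mathcal C$;*
- *(b) $Y$ satisfies every covering inequality satisfied by all members of $\mathcal C$;*
- *(c) every finite subset of $Y$ nearly embeds in the spaces $W_2(M)$, $M\in\mathcal C$;*
- *(d) every finite subset of $Y$ nearly embeds in the quotients $M/G$, where $M\in\mathcal C$ and $G$ is a finite group of isometries.*

*The spaces in (a) can be taken finite. Moreover, every pyramid that is a limit of mm-spaces modelled on $\mathcal C$ is represented by an emm-space whose finite-distance components satisfy (b)–(d).*

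**A dichotomy.** Following Ball [Bal92], let $B_t(\mathcal C)$ be the least constant such that
$$\mathbb E\,d\big(F(Z_0),F(Z_t)\big)^2\le B_t(\mathcal C)\,\mathbb E\,d\big(F(Z_0),F(Z_1)\big)^2$$
for every finite stationary reversible Markov chain $(Z_t)$ and every map $F$ into a member of $\mathcal C$. The triangle inequality gives $B_t\le t^2$, while Markov type $2$ means $B_t=O(t)$.

**Theorem 1.2 (Dichotomy).** *Let $\mathcal C$ be a quadratic class. If $B_t(\mathcal C)=t^2$ for all $t$, then the mm-spaces modelled on $\mathcal C$ are dense in $\Pi$. Otherwise they are nowhere dense.*

**Lower curvature bounds.** Let $\mathbb M^3_\kappa$ be the simply connected three-dimensional space form of curvature $\kappa$. We say that an extended metric space has *curvature $\ge\kappa$* if any $x_0,\dots,x_3$ at finite mutual distances admit $\tilde x_0,\dots,\tilde x_3\in\mathbb M^3_\kappa$ with
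$$|\tilde x_0\tilde x_i|\le d(x_0,x_i),\qquad |\tilde x_i\tilde x_j|\ge d(x_i,x_j)\qquad(1\le i,j\le3).$$
For complete length spaces this is Alexandrov's condition [AKP24, LPZ19], with the usual convention that the diameter is at most $\pi/\sqrt\kappa$ when $\kappa>0$.

Call an mm-space *cubical* if it is a compact subset of some $\ell_\infty^N$ with a fully supported measure.

**Definition 1.3.** A pyramid $\mathcal P$ has *curvature $\ge\kappa$* if, for every cubical $Y\in\mathcal P$ and $\varepsilon>0$, there are a cubical $Z\in\mathcal P$ and a measure-preserving $1$-Lipschitz map $q:Z\to Y$ with the following property. Any $z_0,\dots,z_3\in Z$ with $d_Z(z_0,z_i)<1/\varepsilon$ admit points of $\mathbb M_\kappa^3$ with
$$|\tilde z_0\tilde z_i|\le d_Z(z_0,z_i),\qquad|\tilde z_i\tilde z_j|\ge d_Y(qz_i,qz_j)-\varepsilon\qquad(1\le i,j\le 3).$$

**Theorem 1.4 (Lower bounds).** *Let $\kappa\in\mathbb R$.*

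1. *A pyramid has curvature $\ge\kappa$ if and only if some emm-space of curvature $\ge\kappa$ represents it. These pyramids form a compact subset of $\Pi$.*
2. *The pyramid of an mm-space has curvature $\ge\kappa$ if and only if the support of that space does.*
3. *Every sequence of complete separable length spaces of curvature $\ge\kappa$, with arbitrary probability measures, subconverges to the pyramid of an emm-space whose finite-distance components are complete geodesic spaces of curvature $\ge\kappa$.*
4. *The pyramids of curvature $\ge0$ are exactly the limits of finite mm-spaces of curvature $\ge0$.*

**Upper curvature bounds.** Let ${\rm Pos}_n=GL_n(\mathbb R)/O(n)$ be the Hadamard manifold of positive definite matrices, with $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_{\rm HS}$.

**Theorem 1.5 (Upper bounds).** *Every pyramid is a weak limit, and every mm-space is a concentration limit, of spaces $({\rm Pos}_{n_k},c_kd,\mu_k)$ with $c_k>0$ and $\mu_k$ finitely supported. Probability measures on complete separable ${\rm CAT}(\kappa)$ spaces are dense in $\Pi$ if and only if $\kappa\ge0$.*

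Thus a stable condition on pyramids that holds for all probability measures on Hadamard manifolds holds for every pyramid.

### 1.4 Some applications

**High-dimensional Euclidean measures.** A *Hilbert quotient* is the complete metric space of orbit closures of a group $G$ of affine isometries of a Hilbert space, with distance $\inf_{g\in G}|x-gx'|$.

**Corollary 1.6.** *An mm-space is a concentration limit of probability measures on Euclidean spaces if and only if its support embeds isometrically in a Hilbert quotient.*

**Markov type of Hadamard manifolds.** The Markov type $p$ constant of a space is the least $K$ such that
$$\mathbb E\,d(F(Z_0),F(Z_t))^p\le K^p\,t\,\mathbb E\,d(F(Z_0),F(Z_1))^p$$
for all $t$ and all chains and maps as above. Trees [NPSS06] and nonnegatively curved spaces [Oht09] have Markov type $2$ with universal constants.

**Corollary 1.7.** *For every $p>1$, the Markov type $p$ constant of ${\rm Pos}_n$ tends to infinity with $n$.*

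### 1.5 Further remarks

**Scope.** The measures in these results are arbitrary and need not be volume measures. Theorem 1.1 is an equivalence for limits that are mm-spaces. For other pyramids it gives a necessary condition, and we do not claim the converse.

**Related work on limits.** For concentration to an mm-space, the stability of lower Alexandrov bounds goes back to Funano and Shioya [FS13]; see [Sh16, Chapter 9]. Suzuki and Yokota [SY26] prove the stability of Ricci bounds under inverse limits. The limits of particular sequences, such as Stiefel manifolds, ellipsoids and classical groups, are computed in [ST15, KS20, CSUY26].

**Origins of the methods.** Several ingredients come from other settings.

- Zolotov [Zol18, Zol19] lifted Markov chains through finite quotients. He also proved the equivalence of (c) and (d) for Euclidean spaces.
- The link between tree configurations and submetries is from [LPZ19]. Duality for quadratic metric inequalities is used as in [ANN18].
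- The mod $2$ homology covering in Proposition 5.1 is the device of Arzhantseva, Guentner and Špakula [AGŠ12]. Lemma 2.2 is a version of an argument of Bowen [Bow03].
- Ultraproducts of mm-spaces appear in [Ele12]. In Section 3 we combine them with the Skolem hull construction of model theory.
- That *singular* CAT$(0)$ spaces have trivial Markov type follows from the cones over graphs studied by Gromov and Kondo [Kon12]. Our smooth examples use coined quantum walks and the exponential conjugation of Hatano and Nelson [HN96].

## 2. Preliminaries

### 2.1 Pyramids and emm-spaces

We write $Y\prec X$ if some measure-preserving map $X\to Y$ is $1$-Lipschitz on a set of full measure. A *pyramid* is a nonempty set of mm-spaces that is downward closed and directed for $\prec$, and closed for Gromov's box distance $\square$. *Weak convergence* in $\Pi$ is Painlevé–Kuratowski convergence for $\square$.

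An *emm-space* is a Polish space with a Borel probability measure and a complete, lower semicontinuous extended distance whose topology is at least as fine as the Polish one. It *represents* the pyramid $\mathcal P_X$, defined here as the $\square$-closure of the set of mm-spaces $Y\prec X$.

We use three facts.

**(F1)** [Gro99, Sh16] The space $\Pi$ is compact and metrisable. The map $X\mapsto\mathcal P_X$ embeds the mm-spaces, with the concentration topology, as a dense subset. It is $1$-Lipschitz from $d_{\rm conc}$ to a suitable metric on $\Pi$, and $d_{\rm conc}\le\square$. Weak convergence of measures on a fixed space implies $\square$-convergence.

**(F2)** Cubical members are $\square$-dense in each pyramid [Sh16, Theorem 4.47]. Suppose that $X_n$ are emm-spaces with $\mathcal P_{X_n}\to\mathcal P$, and that a measure $\nu$ on a cube $Q\subset\ell_\infty^N$ defines a member of $\mathcal P$. Then there are maps $F_n:X_n\to Q$, $1$-Lipschitz on sets of full measure, whose laws converge weakly to $\nu$.

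To see the last assertion, choose $Y_n\prec X_n$ that $\square$-converge to this member. By [Sh16, Lemma 4.22] there are maps $Y_n\to Q$ with laws tending to $\nu$ that are $1$-Lipschitz up to an additive error $o(1)$ outside sets of measure $o(1)$. Correct each coordinate by McShane's formula and truncate.

**(F3)** [GSV26, §3.3] The inverse limit $X$ of mm-spaces $Y_1\prec Y_2\prec\cdots$, with the supremum distance, represents $\overline{\bigcup_k\mathcal P_{Y_k}}$. Further, by [GSV26, Theorems 1.1 and 1.2], if an emm-space $X$ represents the pyramid of an mm-space $Y$, then some measure-preserving map $X\to Y$ is isometric on a set of full measure. The image of that set is dense in the support of $Y$.

### 2.2 Two lemmas

Let $M$ be a metric space, let $A_1,\dots,A_m\subset M$ be nonempty, and let $r_{ij}=r_{ji}\ge0$. Let $\mathsf T_{ij}$ be the optimal transport cost for $c_{ij}(x,y)=\min\{1,(d(x,y)-r_{ij})_+\}$. Put
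$$v=\inf\sum_{i<j}\mathsf T_{ij}(\mu_i,\mu_j),$$
where $\mu_i$ ranges over the finitely supported probability measures on $A_i$.

**Lemma 2.1 (Duality).** *There are $1$-Lipschitz functions $\varphi_{ij}:M\to[-1,1]$, $i\ne j$, such that*
$$\varphi_{ij}(x)+\varphi_{ji}(y)\le c_{ij}(x,y)\quad(x,y\in M),\qquad\sum_{i<j}\big(\varphi_{ij}(x_i)+\varphi_{ji}(x_j)\big)\ge v\quad(x_i\in A_i).$$

*Proof.* Let $\Phi$ be the set of families of $1$-Lipschitz functions $M\to[-1,1]$ satisfying the first inequality. It is convex, and compact for pointwise convergence. Kantorovich duality gives
$$\sum_{i<j}\mathsf T_{ij}(\mu_i,\mu_j)=\max_\Phi\sum_{i\neq j}\int\varphi_{ij}\,d\mu_i .$$
Indeed, normalise an optimal potential on the finite support to have maximum $0$ and take two $c_{ij}$-transforms on $M$. The resulting pair is admissible, optimal, $1$-Lipschitz and $[-1,1]$-valued. The minimax theorem now exchanges $\inf_\mu$ and $\max_\Phi$. Testing a maximiser on Dirac masses gives the claim. ∎

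A *measurable labelled covering* consists of probability spaces $(\Omega_i,\mu_i)$, measure-preserving bijections $T_{ij}=T_{ji}^{-1}:\Omega_i\to\Omega_j$, and maps $f_i:\Omega_i\to M$ that are $L^2$-limits of finitely valued maps. The numbers $E_\pi$ are defined by integration.

**Lemma 2.2 (Finite approximation).** *Given a measurable labelled covering and $R,\varepsilon>0$, some finite labelled covering in $M$ has the same $E_\pi$, up to $\varepsilon$, for all $|\pi|\le R$.*

*Proof.* We may assume that the $f_i$ are finitely valued. For a path $\pi$ ending at $j$, write $f_\pi=f_j\circ T_\pi$. Let $\mathcal Q_i$ be the finite partition of $\Omega_i$ according to the values of all $f_\pi$ with $\pi$ starting at $i$ and $|\pi|\le R$. For $A\in\mathcal Q_i$ and $B\in\mathcal Q_j$, with $i,j$ adjacent, put $w(A)=\mu_i(A)$ and $w(A,B)=\mu_i(A\cap T_{ij}^{-1}B)$. Then
$$\sum_{A\in\mathcal Q_i}w(A)=1,\qquad\sum_{B\in\mathcal Q_j}w(A,B)=w(A),\qquad w(A,B)=w(B,A).$$
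This system has rational coefficients. It therefore has nonnegative rational solutions $w'$ arbitrarily close to $w$ and with the same zeros.

Let $N$ be a common denominator and $\Omega=\{1,\dots,N\}$. For each $i$, divide $\Omega$ into blocks $[A]$ of size $Nw'(A)$, $A\in\mathcal Q_i$. Choose $T'_{ij}=(T'_{ji})^{-1}$ sending $Nw'(A,B)$ points of $[A]$ into $[B]$. On $[A]$, let $f_i'$ take the value that $f_i$ takes on $A$.

We claim that for $|\pi|\le R$ the map $f'_\pi$ takes on $[A]$ the value of $f_\pi$ on $A$. Argue by induction, writing $\pi$ as an edge $(i,j)$ followed by $\pi_1$. If $s\in[A]$ and $T'_{ij}s\in[B]$, then $f'_\pi(s)$ is the value of $f_{\pi_1}$ on $B$. Since $A\cap T_{ij}^{-1}B\ne\emptyset$, this is the value of $f_\pi$ on $A$. The claim shows that $E'_\pi\to E_\pi$ as $w'\to w$. ∎

## 3. A representative adapted to a converging sequence

Let $X_n$ be mm-spaces, not necessarily with full support, such that $\mathcal P_{X_n}\to\mathcal P$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. An *observable* is a uniformly bounded sequence $u=(u_n)$ of $1$-Lipschitz functions $u_n:X_n\to\mathbb R$.

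**Theorem 3.1 (Lifting).** *There are an emm-space $X$ representing $\mathcal P$ and a surjection $p:\prod_nX_n\to X$ with the following properties.*

**(L1)** *We have $d(p\xi,p\eta)\le\lim_{\mathcal U}d(\xi_n,\eta_n)$. If $d(p\xi,y)<\infty$, then equality holds for some $\eta$ with $p\eta=y$.*

**(L2)** *Let $x_1,\dots,x_m\in X$ have finite distances $d_{ij}$, and let $0<\varepsilon<1$. For $\mathcal U$-almost all $n$ there is a labelled covering of the complete graph $K_m$ in $X_n$ such that, for $i\neq j$,*

- *$d(f_i(s),f_j(s'))\ge d_{ij}-\varepsilon$ for all sheets $s,s'$;*
- *$d(f_i(s),f_j(T_{ij}s))\le d_{ij}+\varepsilon$ for all but a fraction $\varepsilon$ of the sheets.*

*Given countably many observables $u$, one can also arrange that each $\lim_{\mathcal U}u_n(\xi_n)$ is a $1$-Lipschitz function of $p\xi$ whose law is the $\mathcal U$-limit of the laws of $u_n$.*

*Proof.* *Choice of observables.* A *box* $B$ over a family $\mathcal F$ of observables is given by finitely many $u^l\in\mathcal F$ and open intervals $I_l$ with rational endpoints. It defines an open subset of $\mathbb R^{\mathcal F}$ and the sets $B_n=\{x\in X_n:u^l_n(x)\in I_l\text{ for all }l\}$.

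Start with the prescribed observables. For each term of a dense sequence of cubical members of $\mathcal P$, add the coordinates of the maps in (F2), extended to all of $X_n$. Then enlarge the family in countably many rounds to a countable family $\mathcal F$ that contains

- $\min\{R,d(\cdot,B_n)\}$ for every box $B$ over $\mathcal F$ and every $R\in\mathbb N$;
- the functions of Lemma 2.1 for the sets $B^1_n,\dots,B^m_n$, for every finite list of boxes over $\mathcal F$ and all rational $r_{ij}$.

In the second case we use the zero functions if one of the sets is empty.

*The space.* The maps $p_n=(u_n)_{u\in\mathcal F}$ take values in a product $K\subset\mathbb R^{\mathcal F}$ of compact intervals. Let $\varrho$ metrise the product topology of $K$. Put $p\xi=\lim_{\mathcal U}p_n(\xi_n)$, and let $X$ be the image of $p$. A point $x$ lies in $X$ exactly when $\lim_{\mathcal U}\varrho(x,p_n(X_n))=0$. Hence $X$ is compact and carries the measure $\mathfrak m=\lim_{\mathcal U}(p_n)_\#\mathfrak m_n$.

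With $d(x,y)=\sup_u|x_u-y_u|$, the space $X$ is an emm-space. It is the inverse limit of its projections to finitely many coordinates. Each projection is a subsequential $\square$-limit of members of $\mathcal P_{X_n}$, so (F3) gives $\mathcal P_X\subset\mathcal P$. The initial choice of observables gives the reverse inclusion. The last assertion of the theorem holds by construction.

*Proof of (L1).* The inequality is immediate. Let $r=d(p\xi,y)<R$, let $B$ be a box containing $y$, and put $u_n=\min\{R,d(\cdot,B_n)\}$. Every lift of $y$ lies in $B_n$ for $\mathcal U$-almost all $n$. Hence $y_u=0$ and $(p\xi)_u\le r$, that is, $\lim_{\mathcal U}d(\xi_n,B_n)\le r$. Boxes form a base of the topology, so
$$\lim_{\mathcal U}\ \inf_{z\in X_n}\Big[(d(\xi_n,z)-r)_++\varrho(p_nz,y)\Big]=0 .$$
Take $\eta_n$ attaining this infimum up to $1/n$.

*Proof of (L2).* By the definition of $d$, there are boxes $B^i\ni x_i$ with $d(B^i_n,B^j_n)\ge d_{ij}-\varepsilon$. Choose rational $r_{ij}\in[d_{ij},d_{ij}+\varepsilon/2]$. Let $v_n$ and $\varphi_{ij}\in\mathcal F$ be the corresponding values and functions of Lemma 2.1. Evaluating the second inequality of that lemma at lifts of the $x_i$ gives
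$$\lim_{\mathcal U}v_n\le\sum_{i<j}\big[(x_i)_{\varphi_{ij}}+(x_j)_{\varphi_{ji}}\big].$$
Each bracket is independent of the lifts. By (L1) we may compute it with two lifts at limit distance $d_{ij}\le r_{ij}$, and the first inequality of the lemma then shows that it is at most $0$. Thus $\lim_{\mathcal U}v_n=0$.

For $\mathcal U$-almost all $n$ we obtain measures on the sets $B^i_n$ of total cost less than $\varepsilon^2/2$. After a small perturbation they are the empirical measures of tuples $(f_i(s))_{s\in\Omega}$ of a common length. By Birkhoff's theorem, optimal couplings are given by bijections $T_{ij}$. A pair at distance greater than $d_{ij}+\varepsilon$ costs at least $\varepsilon/2$, so Markov's inequality gives (L2). ∎

## 4. Lower curvature bounds

### 4.1 Stability and representation

**Proposition 4.1.** *If $X_n$ are emm-spaces of curvature $\ge\kappa$ and $\mathcal P_{X_n}\to\mathcal P$, then $\mathcal P$ has curvature $\ge\kappa$.*

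*Proof.* Let $Y\in\mathcal P$ be cubical, contained in a cube $Q$, and let $\varepsilon>0$. Take Borel maps $F_n$ as in (F2), $1$-Lipschitz on Borel sets $X_n'$ of full measure. Partition $Q$ into Borel sets $Q_1,\dots,Q_k$ of diameter at most $\varepsilon/2$, and put
$$u_{n,a}=\min\{1/\varepsilon,\ d(\cdot,X_n'\cap F_n^{-1}Q_a)\}.$$
These functions are $1$-Lipschitz. They are measurable because their strict sublevel sets are analytic. Along a subsequence, the laws of $G_n=(F_n,u_{n,1},\dots,u_{n,k})$ converge. The limit defines a cubical $Z\in\mathcal P$ with a coordinate projection $q:Z\to Y$.

Let $z_0,\dots,z_3\in Z$ with $d_Z(z_0,z_i)<1/\varepsilon$. Write $z_i=\lim G_n(x_{n,i})$ with $x_{n,i}\in X_n'$. If $F_n(x_{n,i})\in Q_a$, then $u_{n,a}(x_{n,i})=0$, and so
$$u_{n,a}(x_{n,0})\le d_Z(z_0,z_i)+o(1)<1/\varepsilon .$$
Hence for $i=1,2,3$ there are $x'_{n,i}\in X_n'$ with
$$d(x_{n,0},x'_{n,i})\le d_Z(z_0,z_i)+o(1),\qquad\|F_n(x'_{n,i})-F_n(x_{n,i})\|_\infty\le\varepsilon/2 .$$
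The second bound gives $d(x'_{n,i},x'_{n,j})\ge d_Y(qz_i,qz_j)-\varepsilon-o(1)$. Apply the curvature bound to $x_{n,0},x'_{n,1},x'_{n,2},x'_{n,3}$ and take a limit of the model configurations. ∎

**Proposition 4.2.** *A pyramid $\mathcal P$ of curvature $\ge\kappa$ is represented by an emm-space of curvature $\ge\kappa$.*

*Proof.* Let $(V_k)$ be a dense sequence of cubical members, and put $Y_1=V_1$. Given $Y_k$, some member of $\mathcal P$ dominates both $Y_k$ and $V_{k+1}$. The joint law of the two maps is a cubical member that also dominates both. Apply Definition 1.3 to it with $\varepsilon=1/k$, and call the resulting space $Y_{k+1}$.

By (F3), $X=\varprojlim Y_k$ represents $\mathcal P$. The pullbacks $d_k$ of the distances of $Y_k$ increase to $d$. By construction, any $x_0,\dots,x_3\in X$ with $d_{k+1}(x_0,x_i)<k$ admit model points with
$$|\tilde x_0\tilde x_i|\le d_{k+1}(x_0,x_i),\qquad|\tilde x_i\tilde x_j|\ge d_k(x_i,x_j)-1/k. \tag{4.1}$$
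Letting $k\to\infty$ proves the claim. ∎

*Proof of Theorem 1.4 (1)–(3).* Proposition 4.2 and Proposition 4.1 for a constant sequence give the equivalence in (1). Together they also show that the set of these pyramids is closed, hence compact.

Statement (2) follows from (1) and (F3), since the four-point condition passes from a dense subset to its closure.

For (3), pass to a convergent subsequence and take $X$ from Theorem 3.1. Given $x_0,\dots,x_3$ in one component, lift $x_0$, and use (L1) to lift each $x_i$ at limit distance $d(x_0,x_i)$ from that lift. The other distances can only increase under lifting, so a limit of model configurations proves the curvature bound. Likewise, approximate midpoints of two lifts realising $d(x,y)$ project to a midpoint of $x$ and $y$. The components are complete, and hence geodesic. ∎

### 4.2 Approximation by finite spaces

*Proof of Theorem 1.4 (4).* One inclusion follows from (1). For the other, let $Y_k$ and $d_k$ be as in Proposition 4.2, with $\kappa=0$. For $l\in\mathbb N$ put
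$$\psi(r)=\sqrt{l(1-e^{-r^2/l})},\qquad\rho^2=l^{-2}\sum_{k=l}^{l+l^2-1}\psi(d_k)^2,\qquad\delta=2/\sqrt l .$$
The Gaussian kernel is positive definite, so $(\mathbb R^3,\psi(|x-y|))$ embeds isometrically in the sphere of radius $\sqrt{l/2}$ of a Hilbert space. In particular $\psi$ is subadditive. It is also increasing, with $\psi(r)\le\min\{r,\sqrt l\}$.

Let $Z_l$ be $Y_{l+l^2-1}$ with the distance $\rho$. Then $Z_l\in\mathcal P$. For $j\le l$ it dominates $(Y_j,\psi\circ d_j)$, which tends to $Y_j$ as $l\to\infty$. Therefore $\mathcal P_{Z_l}\to\mathcal P$.

Fix four points and $k\ge l$. Call $x_i$ *far* if $d_{k+1}(x_0,x_i)\ge k$. Apply (4.1) with the far points replaced by $x_0$, and map the model configuration to the sphere. Then represent the far points by new, mutually orthogonal directions of the sphere, at distance $\sqrt l$ from all other points. This gives
$$|\tilde x_0\tilde x_i|^2\le\psi(d_{k+1}(x_0,x_i))^2+le^{-l},\qquad|\tilde x_i\tilde x_j|^2\ge\psi(d_k(x_i,x_j))^2-\delta .$$

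Take the orthogonal sum of these configurations over $k$, scaled by $1/l$. The index shift costs at most $1/l$, and $1/l+le^{-l}\le\delta$. So the squared distances from $\tilde x_0$ are at most $\rho^2+\delta$, and the other three are at least $\rho^2-\delta$. Now move $\tilde x_1,\tilde x_2,\tilde x_3$ by $\sqrt{2\delta}$ in three new orthogonal directions. Both bounds become $\rho^2+3\delta$.

Thus every finite subset of $Z_l$ has curvature $\ge0$ when distinct points are given the distance $\sqrt{\rho^2+3\delta}$. (Quadruples with repetitions always satisfy the condition.) Approximating the measure of $Z_l$ by a finitely supported one, we obtain finite spaces of curvature $\geq 0$ at box distance $o(1)$ from $Z_l$. ∎

## 5. The closure of a quadratic class

### 5.1 Finite metric spaces

Call a covering inequality *valid* if all members of the quadratic class $\mathcal C$ satisfy it.

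**Proposition 5.1.** *For a metric space $Y=\{y_1,\dots,y_m\}$ with distances $d_{ij}$, the following are equivalent:*

- *(i) $Y$ satisfies every valid covering inequality;*
- *(ii) for all $R,\varepsilon>0$, some labelled covering of $K_m$ in a member of $\mathcal C$ satisfies*
$$E_{(i,j)}\le d_{ij}^2+\varepsilon,\qquad E_\pi\ge d_{ij}^2-\varepsilon\quad\text{for all paths $\pi$ from $i$ to $j$ with }|\pi|\le R; \tag{5.1}$$
- *(iii) $Y$ nearly embeds in quotients of members of $\mathcal C$ by finite isometry groups;*
- *(iv) $Y$ nearly embeds in the spaces $W_2(M)$, $M\in\mathcal C$.*

*Proof.* (i)⇒(ii). Let $\mathcal K$ be the set of vectors $((u_e)_e,(v_\pi)_{|\pi|\le R})$ for which some labelled covering in a member of $\mathcal C$ has $E_e\le u_e$ and $E_\pi\ge v_\pi$. Rescaling multiplies all the $E_\pi$ by a constant. The product of two coverings, on $\Omega\times\Omega'$ and in $M\times M'$, adds them. So $\mathcal K$ is a convex cone.

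Suppose that the vector of squared distances between endpoints in $Y$ lies outside $\overline{\mathcal K}$. Then some functional $\sum a_eu_e-\sum b_\pi v_\pi$ is nonnegative on $\mathcal K$ and negative at this vector. Since $u_e$ can be increased and $v_\pi$ decreased within $\mathcal K$, all $a_e$ and $b_\pi$ are nonnegative. This is a valid covering inequality that $Y$ violates with one sheet, contrary to (i).

(ii)⇒(iii). Given $\varepsilon$, choose $R$ with $\varepsilon R\ge({\rm diam}\,Y)^2$, and a covering in $M$ satisfying (5.1). Let $M_1=M^\Omega$ with the root mean square distance, and view each $f_i$ as a point of $M_1$. The isometries $\sigma_{ij}u=u\circ T_{ij}$ generate a finite group $G_0$. For a path $\pi$ from $i$ to $j$, put $\sigma_\pi=\sigma_{i_0i_1}\cdots\sigma_{i_{t-1}i_t}$. Then
$$d(f_i,\sigma_\pi f_j)^2=E_\pi .$$
Long paths may still bring the orbits of $f_i$ and $f_j$ too close together. We add a Euclidean factor to prevent this.

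Let $\widehat\Gamma$ be the graph on $G_0\times\{1,\dots,m\}$ with edges joining $(g,i)$ to $(g\sigma_{ij},j)$. The group $G_0$ acts on it from the left. Let $C$ be its space of $1$-chains mod $2$, with boundary map $\partial$. Identify $C$ with the vertex set of a cube of side $\sqrt\varepsilon$ in a Euclidean space $V$. Then $C\rtimes G_0$ acts isometrically on $V$, by reflections and permutations of coordinates. Put $o=({\rm id},1)$ and
$$G=\{(c,g)\in C\rtimes G_0:\ \partial c=o+go\}.$$
This is a finite group, and it acts isometrically on $M_1\times V\in\mathcal C$. Each set
$$A_i=\{(hf_i,c):\ h\in G_0,\ \partial c=o+(h,i)\}$$
is nonempty and $G$-invariant. It is a single orbit: the element $(c'+gc,g)$ with $g=h'h^{-1}$ lies in $G$ and sends $(hf_i,c)$ to $(h'f_i,c')$.

Let $i\ne j$. Adding to $c$ the edge from $(h,i)$ to $(h\sigma_{ij},j)$ shows that
$$d(A_i,A_j)^2\le E_{(i,j)}+\varepsilon\le d_{ij}^2+2\varepsilon .$$
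Conversely, take $(hf_i,c)\in A_i$ and $(h'f_j,c')\in A_j$. The chain $c+c'$ has boundary $(h,i)+(h',j)$, so it contains a path between these vertices. If it has more than $R$ edges, the Euclidean factor contributes at least $\varepsilon R\ge d_{ij}^2$ to the squared distance. Otherwise $h'=h\sigma_\pi$ with $|\pi|\le R$, and the first factor contributes $E_\pi\ge d_{ij}^2-\varepsilon$. So $y_i\mapsto A_i$ changes squared distances by at most $2\varepsilon$.

(iii)⇒(iv). The Wasserstein distance between the uniform measures on two orbits equals the distance between the orbits.

(iv)⇒(i). It suffices to show that $W_2(M)$ inherits (1.1) from $M$. Take a labelled covering in $W_2(M)$. By continuity we may assume that all labels are empirical measures of $N$-tuples. Choose an optimal matching along each lifted edge. The matchings define a labelled covering in $M$ with sheets $\Omega\times\{1,\dots,N\}$. It has the same $E_e$. Its $E_\pi$ are no smaller, because a composition of matchings is a coupling. ∎

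These conditions are preserved by rescaling $Y$ and by limits of distance matrices. By Lemma 2.2, measurable coverings suffice in (ii).

### 5.2 Proof of the closure theorem

**Lemma 5.2.** *Let $G$ be a finite isometry group of $M\in\mathcal C$. Every finitely supported probability measure on $M/G$ is a concentration limit of finite mm-spaces modelled on $\mathcal C$.*

*Proof.* Let the measure give weights $w_i$ to distinct orbits $A_i$. Put $\rho_{ij}=d(A_i,A_j)$, and let $\mu_i$ be uniform on $A_i$. Equip $\bigcup_iA_i^N\subset M^N$ with the root mean square distance and the measure $\sum_iw_i\mu_i^{\otimes N}$. The map $q$ collapsing $A_i^N$ to the point $A_i\in M/G$ is $1$-Lipschitz and measure preserving. It remains to approximate every $1$-Lipschitz function $\varphi$ by the pullback of a $1$-Lipschitz function under $q$, uniformly in $\varphi$.

On $A_i^N$ the distance is at most ${\rm diam}(A_i)$ times the square root of the normalised Hamming distance. By concentration of product measures, $\varphi$ is within $o(1)$ of its median $a_i$ on $A_i^N$, outside a set of $\mu_i^{\otimes N}$-measure $o(1)$. The errors do not depend on $\varphi$.

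Some coupling of $\mu_i$ and $\mu_j$ moves every point by exactly $\rho_{ij}$, and so does its $N$-th power. Hence $|a_i-a_j|\le\rho_{ij}+o(1)$. The function $a_i'=\min_j(a_j+\rho_{ij})$ is $1$-Lipschitz, and $\varphi$ is $o(1)$-close to $a'\circ q$ in the Ky Fan distance. ∎

*Proof of Theorem 1.1.* Proposition 5.1 gives the equivalence of (b), (c) and (d). Under (d), $Y$ is a $\square$-limit of measures as in Lemma 5.2. This gives (a), with finite approximating spaces.

We next prove the assertion about pyramids. Let $\mathcal P_{X_n}\to\mathcal P$ with $X_n\subset M_n\in\mathcal C$, and take $X$ from Theorem 3.1. We verify Proposition 5.1 (ii) for points $x_1,\dots,x_m$ of one component. Take the covering in (L2), with $N$ sheets. Call a lifted edge over $(i,j)$ *bad* if its length exceeds $d_{ij}+\varepsilon$. Bad edges are rare, but their lengths are uncontrolled, so we subdivide them.

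For each bad edge from $(i,s)$ to $(j,s')$, $i<j$, add new sheets $s_1,\dots,s_L$. Redefine $T_{ij}$ along the chain
$$s\mapsto s_1\mapsto\dots\mapsto s_L\mapsto s',$$
and let the bijections of all other edges of $K_m$ fix these sheets. Label every vertex of the sheet $s_a$ by $\gamma(a/(L+1))$, where $\gamma:[0,1]\to M_n$ is a geodesic from $f_i(s)$ to $f_j(s')$. The squared lengths of the new edges add up to $d(f_i(s),f_j(s'))^2/(L+1)$.

Let $N'$ be the new number of sheets, and rescale $M_n$ by $\sqrt{N'/N}$. For $L$ large,
$$E_{(i,j)}\le(d_{ij}+\varepsilon)^2+\varepsilon .$$
If $\pi$ goes from $i$ to $j$ and $|\pi|\le R$, then at least $(1-R\varepsilon)N$ of its original lifts avoid bad edges and are unchanged. Hence
$$E_\pi\ge(1-R\varepsilon)(d_{ij}-\varepsilon)_+^2 .$$
As $\varepsilon$ is arbitrary, (ii) holds. So the components of $X$ satisfy (b)–(d).

Finally, assume (a) and apply this to $\mathcal P=\mathcal P_Y$. By (F3), a dense subset of $Y$ satisfies (b), and hence so does $Y$. ∎

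### 5.3 Markov type

The lifting in the following lemma is that of [Zol18].

**Lemma 5.3.** *Fix $p\ge1$, $t\in\mathbb N$ and $B<t^p$. Suppose that all finite stationary reversible chains and all maps into members of $\mathcal C$ satisfy*
$$\mathbb E\,d(F(Z_0),F(Z_t))^p\le B\,\mathbb E\,d(F(Z_0),F(Z_1))^p .$$
*Then some finite metric space fails the conditions of Proposition 5.1.*

*Proof.* The inequality passes to finite quotients $M/G$. Indeed, given a map $F$ into $M/G$, choose $x_a\in F(a)$ for each state $a$. Choose $g_{ab}=g_{ba}^{-1}\in G$ with $d(x_a,g_{ab}x_b)=d(F(a),F(b))$ and $g_{aa}={\rm id}$. The chain that moves from $(a,g)$ to $(b,gg_{ab})$ with the original transition probabilities is stationary and reversible when $g$ is uniform. Under $(a,g)\mapsto gx_a$, its one-step distances are unchanged and its $t$-step distances are no smaller.

The inequality therefore holds in every space satisfying (iii). For the simple random walk on $\{0,1\}^k$ with the Hamming distance, the ratio of the two expectations tends to $t^p$ as $k\to\infty$. ∎

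*Proof of Theorem 1.2.* Suppose that $B_t<t^2$ for some $t$, and let $H$ be the finite space given by Lemma 5.3. We can attach $H$ with arbitrarily small mass to any finite mm-space. So the finite spaces whose supports contain $H$ are dense in $\Pi$. By Theorem 1.1 and (F1), none of them lies in the closure of the spaces modelled on $\mathcal C$. That closure thus has empty interior.

Now suppose that $B_t=t^2$ for all $t$. It suffices to verify (5.1) for every finite space with integer distances. Fix $R\in\mathbb N$ and $\eta>0$, and put $T=R\max d_{ij}$. For a chain and a map $F$, the function $\delta(t)=\|d(F(Z_0),F(Z_t))\|_{L^2}$ is subadditive. By hypothesis and rescaling, we can arrange $\delta(1)=1$ and $\delta(T)\ge T-\eta$. Then
$$t-\eta\le\delta(t)\le t\qquad(t\le T).$$

Let $P$ be the transition matrix. On the universal covering tree of $K_m$, consider the stationary tree-indexed chain with transition matrix $P^{d_{ij}}$ along the edges over $(i,j)$. By reversibility, its law does not depend on the root. Let $\Omega_i$ be its configuration space rooted over $i$, with vertices indexed by the non-backtracking paths from $i$. Let $T_{ij}$ move the root along the edge over $(i,j)$, and let $f_i$ be the image under $F$ of the state at the root.

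This is a measurable labelled covering. Erasing backtracks does not change $E_\pi$. For a non-backtracking path from $i$ to $j$ whose edge lengths add up to $\ell$, we have $E_\pi=\delta(\ell)^2$ and $\ell\ge d_{ij}$, with $\ell=d_{ij}$ for a single edge. For small $\eta$ this gives (5.1). ∎

## 6. Applications

### 6.1 Positive definite matrices

Let $\mathcal C_{\rm Pos}$ be the class of finite products of rescaled spaces ${\rm Pos}_n$. It is quadratic, since ${\rm Pos}_1=\mathbb R$. The group $GL_n(\mathbb R)$ acts isometrically by $g\cdot A=gAg^{\mathsf T}$, and
$$d(I,g\cdot I)^2=4\sum_k\log^2s_k(g), \tag{6.1}$$
where $s_k(g)$ are the singular values of $g$.

**Proposition 6.1.** *For $\mathcal C_{\rm Pos}$, every finite metric space satisfies the conditions of Proposition 5.1.*

*Proof.* We may assume that the distances $d_{ij}$ are integers. We construct elements of a compact group whose short reduced words move $I$ almost as far as the triangle inequality allows.

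Choose rank-one orthogonal projections $P_{ij}$ of $\mathbb R^2$, distinct for distinct ordered pairs $i\ne j$, with $P_{ji}=I-P_{ij}$. For $k\ne i$, the products $P_{ij}P_{jk}$ and $P_{ji}P_{kj}$ are nonzero.

Let $S$ be the shift $e_x\mapsto e_{x+1}$ of $\mathbb R^{\mathbb Z/2L}$. Let $h(x)$ be the distance from $x$ to $0$ in the cycle $\mathbb Z/2L$. For $\tau>0$ put
$$D={\rm diag}(e^{\tau h(x)}),\qquad W=DSD^{-1},\qquad g_{ij}=P_{ij}\otimes W^{d_{ij}}+P_{ji}\otimes W^{-d_{ij}}.$$
Then $g_{ji}=g_{ij}^{-1}$, and all $g_{ij}$ lie in the compact group
$$G=(I\otimes D)\,O(4L)\,(I\otimes D)^{-1}.$$
Since $W^re_x=e^{\tau(h(x+r)-h(x))}e_{x+r}$, we have $\|g_{ij}^{\pm1}\|\le e^{\tau d_{ij}}$. By (6.1),
$$d(I,g_{ij}\cdot I)^2\le16L\tau^2d_{ij}^2. \tag{6.2}$$

Let $\pi=(i_0,\dots,i_t)$ be a non-backtracking path whose edge lengths add up to $\ell$, with $0<\ell<L$. Expanding the product gives
$$g_\pi:=g_{i_0i_1}\cdots g_{i_{t-1}i_t}=\sum_{|r|\le\ell}C_r\otimes W^r,$$
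where the $C_r$ do not depend on $\tau$. The extreme coefficients
$$C_\ell=P_{i_0i_1}\cdots P_{i_{t-1}i_t},\qquad C_{-\ell}=P_{i_1i_0}\cdots P_{i_ti_{t-1}}$$
are nonzero, because they are products of rank-one projections whose consecutive products are nonzero.

As $\tau\to\infty$, the matrix $e^{-\tau\ell}g_\pi$ converges. For $0<x<L-\ell$, the limit maps
$$v\otimes e_x\mapsto C_\ell v\otimes e_{x+\ell},\qquad v\otimes e_{-x}\mapsto C_{-\ell}v\otimes e_{-x-\ell}.$$
The target sites are distinct, so its rank is at least $2(L-\ell-1)$. Hence at least that many singular values of $g_\pi$ have logarithm $\tau\ell+O(1)$. The same argument for the reversed path, whose matrix is $g_\pi^{-1}$, gives as many with logarithm $-\tau\ell+O(1)$. By (6.1),
$$\liminf_{\tau\to\infty}\frac{d(I,g_\pi\cdot I)^2}{16L\tau^2}\ge\Big(1-\frac{\ell+1}L\Big)\ell^2. \tag{6.3}$$

Take $\Omega_i=G$ with Haar measure, $T_{ij}g=gg_{ij}$ and $f_i(g)=g\cdot I$. Divide the distance of ${\rm Pos}_{4L}$ by $4\tau\sqrt L$. This measurable labelled covering has
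$$E_\pi=\frac{d(I,g_\pi\cdot I)^2}{16L\tau^2}.$$
Backtracks do not affect $g_\pi$, and $\ell\ge d_{i_0i_t}$. Given $R$ and $\varepsilon$, choose $L$ large and then $\tau$ large. Then (6.2) and (6.3) give (5.1). ∎

*Proof of the density statements in Theorem 1.5.* By Proposition 6.1 and Theorem 1.1, every mm-space is a concentration limit of finite spaces modelled on $\mathcal C_{\rm Pos}$. Repeating a diagonal block $k$ times multiplies distances by $\sqrt k$. So a product of rescaled spaces ${\rm Pos}_n$ with rational squared scale factors embeds isometrically, by block diagonal matrices, in a single rescaled ${\rm Pos}_N$. Perturbing the scale factors, we see that finite subsets of members of $\mathcal C_{\rm Pos}$ nearly embed in rescaled spaces ${\rm Pos}_N$.

Together with (F1) this proves the first assertion. These spaces are CAT$(\kappa)$ for every $\kappa\ge0$. ∎

*Proof of Corollary 1.7.* The constants are nondecreasing in $n$. If they were bounded by $K$, the embeddings just described would give the same bound for all of $\mathcal C_{\rm Pos}$. For large $t$ we have $K^pt<t^p$, so Lemma 5.3 would contradict Proposition 6.1. ∎

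### 6.2 Negative upper bounds

*End of the proof of Theorem 1.5.* Fix $\kappa<0$. There is $\delta=\delta(\kappa)$ such that, in every CAT$(\kappa)$ space, Gromov products at any base point satisfy
$$(x|z)\ge\min\{(x|y),(y|z)\}-\delta. \tag{6.4}$$
Suppose that such spaces $X_n$ concentrate to an mm-space $Y$. Let $h_n$ be the distance from a base point minus its median. Apply Theorem 3.1, prescribing the truncations of $h_n$ at all integer levels. Then $h(p\xi)=\lim_{\mathcal U}h_n(\xi_n)\in[-\infty,\infty]$ is well defined, and its truncations are $1$-Lipschitz with median $0$.

By (F3), a set $A\subset X$ of full measure is isometric to a dense subset of the support of $Y$. Distances in $A$ are finite, so $h$ is finite on $A$. Put $(x|y)=\frac12(h(x)+h(y)-d(x,y))$ on $A$. Lift $y$, and then lift $x$ and $z$ at the exact distances given by (L1). The distance between $x$ and $z$ can only increase under lifting, so (6.4) holds on $A$.

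We conclude by the standard argument of [Gro87]. Given $x,y,z,w\in A$, assume by symmetry that $(x|z)$ is the largest of $(x|z),(x|w),(y|z),(y|w)$. Then $(x|y)\ge(y|z)-\delta$ and $(z|w)\ge(x|w)-\delta$. Adding these inequalities cancels $h$ and gives
$$d(x,y)+d(z,w)\le\max\{d(x,z)+d(y,w),\ d(x,w)+d(y,z)\}+4\delta .$$
A large Euclidean square violates this. So the Gaussian plane is not in the closure of the CAT$(\kappa)$ spaces. ∎

### 6.3 Euclidean spaces

*Proof of Corollary 1.6.* Apply Theorem 1.1 to the class of Euclidean spaces.

Let $y_1,\dots,y_m$ be points of a Hilbert quotient, represented by vectors $x_i$. Choose $g_{ij}=g_{ji}^{-1}\in G$ with $|x_i-g_{ij}x_j|^2\le d_{ij}^2+\varepsilon$. Let $O$ be the countable union of the orbits of the $x_i$ under the group generated by the $g_{ij}$. Take a centred Gaussian process $(\zeta_x)_{x\in O}$ with covariance $\frac L2e^{-|x-x'|^2/L}$.

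The maps $(T_{ij}\zeta)_x=\zeta_{g_{ij}x}$ preserve its law. With $f_i=\zeta_{x_i}$ they form a measurable labelled covering in $\mathbb R$. For a path $\pi$ from $i$ to $j$, with $g_\pi=g_{i_0i_1}\cdots g_{i_{t-1}i_t}$,
$$E_\pi=L\big(1-e^{-|x_i-g_\pi x_j|^2/L}\big)\ \nearrow\ |x_i-g_\pi x_j|^2\ge d_{ij}^2\qquad(L\to\infty).$$
This gives (5.1). Hence every mm-space supported in a Hilbert quotient is a limit.

Conversely, let $Y$ be a limit, and let $(y_i)$ be dense in its support. By Theorem 1.1 (d), for each $n$ there are points $x_{n,1},\dots,x_{n,n}$ of a Euclidean space whose orbits under a finite isometry group $G_n$ have distances within $1/n$ of the $d_{ij}$. We may assume that $x_{n,1}=0$ and $|x_{n,i}|\le d_{1i}+1$.

Let $H$ be the Hilbert ultraproduct of these Euclidean spaces, and let $x_i\in H$ be the class of $(x_{n,i})_n$. The sequences $g_n\in G_n$ with $g_n0$ bounded form a group $G$ acting on $H$ by affine isometries. Elements realising the distances between the orbits give such sequences, so $\inf_{g\in G}|x_i-gx_j|=d_{ij}$. Since the quotient is complete, $y_i\mapsto\overline{Gx_i}$ extends to an isometric embedding of the support of $Y$. ∎
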